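# The Price of Control: The Communication–Control Trade-off of a Shared Gaussian Downlink to Within a Universal Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-antenna base station sends data to one user and controls one unstable scalar plant, whose state it learns over a noisy uplink. The *price of control* is the downlink power needed beyond that of the data alone. For static known channels, with shared randomness and no feedback from the data user, this price and the required uplink signal-to-noise ratio (SNR) are determined over all causal schemes to within a universal constant factor. The factor is very large, but it does not depend on the plant, channels, number of antennas, bandwidths, data rate or control variance. The converse rests on a new outer bound for the Gaussian broadcast channel with one-sided feedback. Achievability rests on a zero-delay code for an unbounded state that is unaffected by interference known to the transmitter. Three further results follow. (1) For channels that are neither parallel nor orthogonal, and an adequate uplink, the price stays bounded as the data rate grows, whereas under linear beamforming it diverges. (2) With an ideal uplink, one downlink symbol per sample and non-parallel channels, the high-rate price of stability is found exactly. (3) The optimal diversity–multiplexing trade-off of the joint outage probability is found for quasi-static Rayleigh fading.

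**Index Terms**—Broadcast channel with feedback, joint design of communication and control (JDCC), outage probability, Pareto boundary, zero-delay coding.

## I. Introduction

A base station (BS) that closes a control loop over its data band must divide its power between two different tasks. Data can be protected by long codes. A control command depends on a state that has just been measured, and it must be applied at once.

Gan, Ouyang and Liu [1] modeled this situation with one communication user (CU) and one controllable device (CD), and derived a Pareto boundary and joint outage probabilities. Their analysis uses linear beams, treats interference as noise, and assumes that a single sample can be sent at the rate-distortion limit. This paper asks what the same system can do without these assumptions.

### A. Prior Works

*1) Communication-Centric Works:* Dirty-paper coding achieves the capacity region of the Gaussian broadcast channel [2], but needs long blocks for both receivers. Its symbol-by-symbol version is modulo precoding [3]. The capacity region is also not a known outer bound for JDCC, because the plant state tells the BS about the noise at the CD. Feedback can enlarge the region [4], even when it comes from one receiver only [5]. The standard outer bound is that of Ozarow and Leung [4]. Exact results are known for sufficiently noisy passive feedback [6].

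*2) Control-Centric Works:* The information rate needed for a given control cost is studied in [7], [8], and stabilization over cascaded Gaussian channels in [9]. Khina et al. [10] use analog maps when there are several channel uses per sample. Taherzadeh and Khandani [11] send one sample with a bounded gap to Shannon's limit. Their gap depends on the number of channel uses, and their channel has no interference. Zero-delay schemes for known interference are proposed in [12]. None of these works has a data user.

*3) JDCC-Related Works:* The framework of [1] has been extended to linear-quadratic costs [13] and to pinching antennas [14]. These works optimize within a given transceiver structure. Rips and Sabag [15] treat a different problem, in which the message travels through the plant itself.

### B. Motivations and Contributions

To our knowledge, no matching inner and outer bounds were known for JDCC. A constant gap in *total* power would say little, since control often consumes a small share of it and the trade-off would be hidden inside the gap. We therefore bound the *additional* power. For one CU and one scalar plant, under the model of Section II, the contributions are as follows.

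- We give a closed-form expression for the price of control that is correct to within a universal constant factor, over all causal schemes and all parameters (Theorem 1).
- We prove an outer bound for the Gaussian broadcast channel with feedback from one receiver (Theorem 2). Its lower bound on the additional power can exceed that of [4] by an unbounded factor.
- We show that the price on the Pareto boundary of [1] can exceed the optimum by an unbounded factor (Corollary 1). For an ideal uplink, one downlink slot per sample and non-parallel channels, we find the high-rate price of stability exactly (Theorem 3).
- We determine the optimal outage exponents in quasi-static Rayleigh fading (Theorem 4).

### C. Organization and Notations

Section II gives the model. Section III treats the Pareto boundary and Section IV the outage probability. Section V gives a numerical example, and Section VI concludes. Longer proofs are in the appendices.

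*Notation:* Logarithms are natural. The law $\mathcal{CN}(0,v)$ is written $\phi_v$. The symbol $D(Y|A\,\|\,\phi)$ denotes the divergence from $\phi$ of the conditional law of $Y$ given $A$, averaged over $A$. We write $Y^i=(Y_1,\dots,Y_i)$ and $Y_i^K=(Y_i,\dots,Y_K)$. An *absolute* constant depends on no parameter.

## II. System Model and Performance Metrics

### A. JDCC System Model

As in [1], the plant is
$$x_{n+1}=ax_n+bu_n+w_n,\qquad |a|>1,\quad b\neq0, \tag{1}$$
with i.i.d. $w_n\sim\mathcal{CN}(0,\sigma_w^2)$, $\sigma_w^2>0$, and a nondegenerate Gaussian $x_0$. Each control interval has $\alpha_{\rm up}$ uplink slots followed by $\alpha_{\rm dn}$ downlink slots, where both numbers are positive integers.

After combining, the uplink is a scalar Gaussian channel whose average SNR is at most $\mathrm{SNR}^{\rm up}$. In downlink slot $i$ the BS sends $\mathbf s_i\in\mathbb C^M$, with average power at most $P_{\rm dn}$. The receivers observe
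$$Y_{U,i}=\mathbf h_U^H\mathbf s_i+Z_{U,i},\qquad Y_{D,i}=\mathbf h_D^H\mathbf s_i+Z_{D,i}. \tag{2}$$
Channel noises are normalized to $\mathcal{CN}(0,1)$. All noises and $x_0$ are independent. The channels are nonzero, static and known to all terminals. Put
$$g_U=\|\mathbf h_U\|^2,\quad g_D=\|\mathbf h_D\|^2,\quad \rho=\frac{|\mathbf h_D^H\mathbf h_U|^2}{g_Ug_D},\quad \bar\rho=1-\rho .$$

### B. Admissible Transmission Protocols

A scheme runs for $N$ intervals, that is, for $K=N\alpha_{\rm dn}$ downlink slots. All terminals share independent randomness $\Omega$. The following maps are otherwise arbitrary.

- The sensor forms uplink block $n$ from $x_0,\dots,x_n$ and the earlier downlink outputs of the CD.
- The BS forms its signal from an independent uniform message $W$ and the uplink outputs received so far.
- The actuator forms $u_n$ from the downlink outputs of the CD up to the end of interval $n$. It has no direct access to the state.
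- The CU decodes $W$ from $Y_U^K$. It sends no feedback.

### C. Performance Metrics

Let $R\ge0$ and $V>\sigma_w^2$. The pair $(R,V)$ is *achievable* if there are schemes with $N\to\infty$ such that:

- the rate is at least $R-o(1)$ nats per downlink slot, with vanishing error probability;
- $\frac1N\sum_{n=1}^N\mathbb E|x_n|^2\le V+o(1)$;
- both power constraints hold in time-averaged expectation, up to $o(1)$.

The delay metric of [1] is $\tau_U=Q_U\log2/(B_{\rm dn}R)$, for a payload of $Q_U$ bits and bandwidth $B_{\rm dn}$. It is thus equivalent to $R$.

## III. Pareto Boundary Characterization Over All Causal Schemes

### A. Single-Function Limits

Define
$$r=\log\frac{|a|^2V}{V-\sigma_w^2},\qquad \gamma_U=e^R-1,\qquad \gamma_D=e^{r/\alpha_{\rm dn}}-1,\qquad \gamma_{\rm up}=e^{r/\alpha_{\rm up}}-1. \tag{3}$$
Communication alone needs power $P_{\rm com}=\gamma_U/g_U$. The *price of control* is the infimum of $P_{\rm dn}-P_{\rm com}$ for which $(R,V)$ is achievable.

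Control needs $r$ nats per interval on each link, by the entropy-power argument of [7], [8]. Let $S$ collect $x_0$, the process noise and the uplink noise.

**Lemma 1 (Control Rate).** If $(R,V)$ is achievable, then $\mathrm{SNR}^{\rm up}\ge\gamma_{\rm up}$ and $\frac1KI(S;Y_D^K|\Omega)\ge\log(1+\gamma_D)-o(1)$.

*Proof:* Let $(\mathcal F_n)$ be a filtration such that $u_n$ is $\mathcal F_n$-measurable, $w_n$ is independent of $(\mathcal F_n,x_n)$, and $x_0$ is independent of $\mathcal F_{-1}$. Put
$$q_n=\frac{e^{h(x_n|\mathcal F_{n-1})}}{\pi e}\le\mathbb E|x_n|^2,\qquad I_n=I(x_n;\mathcal F_n|\mathcal F_{n-1}).$$
The conditional entropy power inequality [16] gives $q_{n+1}\ge|a|^2e^{-I_n}q_n+\sigma_w^2$. Hence
$$\sum_{n=0}^{N-1}I_n\ge\sum_{n=1}^N\log\frac{|a|^2q_n}{q_n-\sigma_w^2}+\log\frac{q_0}{q_N}\ge Nr-o(N).$$
The last step holds because the summand is convex and decreasing in $q_n$, and $q_N=O(N)$.

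For the uplink, let $\mathcal F_n$ be generated by $\Omega$, $W$, all downlink noises and the uplink outputs through interval $n$. Then $\sum I_n\le N\alpha_{\rm up}\log(1+\mathrm{SNR}^{\rm up})+o(N)$.

For the downlink, let $\mathcal F_n$ be generated by $\Omega$ and the outputs of the CD through interval $n$. Then $x_n$ is determined by $S$ and $\mathcal F_{n-1}$, so $\sum I_n\le I(S;Y_D^K|\Omega)$. ∎

### B. The Price of Control

Define the effective gains
$$k_U=\frac{g_U}{1+\gamma_U},\qquad k_D=g_D\Big(\bar\rho+\frac{\rho}{1+\gamma_U}\Big), \tag{4}$$
and, with $1/0=\infty$,
$$\boxed{\;\Pi=\max\left\{\frac{\gamma_D}{g_D},\ \min\left\{\frac{\gamma_D}{k_D},\ \frac{\gamma_D}{k_U},\ \sqrt{\frac{\gamma_D}{\bar\rho\, g_Dk_U}}\right\}\right\}.\;} \tag{5}$$

**Theorem 1 (Price of Control).** There is an absolute constant $C$ such that the following hold for every system in Section II and every $(R,V)$.

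(a) If $(R,V)$ is achievable, then
$$\mathrm{SNR}^{\rm up}\ge\gamma_{\rm up}\quad\text{and}\quad P_{\rm dn}\ge P_{\rm com}+\Pi/300 .$$

(b) The pair $(R,V)$ is achievable if
$$\mathrm{SNR}^{\rm up}\ge C\gamma_{\rm up}\quad\text{and}\quad P_{\rm dn}\ge P_{\rm com}+C\,\Pi .$$

*Proof:* Part (a) is deduced after Theorem 2. Part (b) is proved in Appendix C. ∎

**Remark 1.** No constant multiplies $P_{\rm com}$, so the theorem describes the trade-off however light the control task is. The constants are not optimized, and the proof gives $C$ of order $10^{16}$. Part (b) is therefore a scaling law and not a link budget.

The main difficulty in the converse is the term $\gamma_D/g_D$. One must exclude that the BS uses feedback to let the data power serve the CD as well. The next theorem does so even for perfect feedback from the CD.

**Theorem 2 (Outer Bound With One-Sided Feedback).** In (2), let $\Omega$, $W$, $S$ and the noises be independent. Let $\mathbf s_i$ be a function of $(\Omega,W,S,Y_D^{i-1})$, with average power $P$ over $K$ slots. In this theorem, define $\gamma_U$ and $\gamma_D$ by
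$$K\log(1+\gamma_U)=I(W;Y_U^K|\Omega),\qquad K\log(1+\gamma_D)=I(S;Y_D^K|\Omega),$$
and put $E=P-\gamma_U/g_U$. Then
$$1+\gamma_D\le(1+k_UE)(1+k_DE)\qquad\text{and}\qquad E\ge\Pi/300. \tag{6}$$

*Proof:* See Appendix A. ∎

Every admissible scheme has this form, because the states and uplink outputs are functions of $\Omega$, $S$ and earlier outputs of the CD. The quantity $\gamma_U/g_U+\Pi/300$ is continuous and nondecreasing in $\gamma_U$ and $\gamma_D$. Fano's inequality, Lemma 1 and (6) therefore prove Theorem 1(a).

**Remark 2.** Take $\rho=g_U=P=1$ and $g_D=\epsilon\to0$. The Ozarow–Leung region contains points with $\gamma_D$ and $E$ both of order $\epsilon^2$. For such $\gamma_D$, Theorem 2 forces $E$ to be at least of order $\epsilon$.

Achievability needs a real code in place of the rate-distortion abstraction. An ordinary modulo code folds large states onto small ones. Signaling a large state by exceeding the data interference costs too much power. The following code avoids both problems.

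**Lemma 2 (Zero-Delay Code).** There is an absolute constant $C_0\ge1$ such that, for all integers $m,L\ge1$ and all $V>0$, there is a random codebook in $\mathbb C^m$ with the following properties. Given any $x\in\mathbb C$ and $\mathbf t\in\mathbb C^m$, the encoder outputs $\boldsymbol\xi\in\mathbb C^m$. The decoder forms $\hat x$ from $\mathbf t+\boldsymbol\xi+\mathbf e+\mathbf z$, where $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathbf e$ is any disturbance with $|e_k|\le1$ for all $k$. Then
$$\mathbb E|\hat x-x|^2\le4^{-mL}(V+|x|^2),\qquad \mathbb E\|\boldsymbol\xi\|^2\le C_0\,m\,4^L(1+|x|^2/V). \tag{7}$$
Moreover, $(\boldsymbol\xi,\hat x)$ depends on $\mathbf t$ and the codebook only through the codebook translated by $-\mathbf t$. The law of this translate does not depend on $\mathbf t$.

*Proof:* See Appendix B. ∎

### C. Comparison With Linear Beamforming

To reach variance $V$, the designs of [1] need a control signal-to-interference-plus-noise ratio (SINR) of at least $\gamma_D$ [1, Lemma 1].

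**Corollary 1.** Fix the plant, the bandwidths, $V$, and channels with $0<\rho<1$. Assume $\mathrm{SNR}^{\rm up}\ge C\gamma_{\rm up}$. At every data rate, the price of control lies between $\gamma_D/(300g_D)$ and $C\gamma_D/(\bar\rho g_D)$. In contrast, any two linear beams with SINRs at least $\gamma_U$ and $\gamma_D$ satisfy
$$P_{\rm dn}-P_{\rm com}\ge\frac{\rho\gamma_D}{1+\gamma_D}P_{\rm com}. \tag{8}$$
Hence, as $P_{\rm dn}\to\infty$, the optimal loss in data rate is $\Theta(1/P_{\rm dn})$. Linear beamforming loses at least $\log\big(1+\frac{\rho\gamma_D}{1+\gamma_D}\big)-o(1)$.

*Proof:* The first claim follows from $\bar\rho g_D\le k_D\le g_D$. For (8), let $A_1\ge\sqrt{P_{\rm com}}$ and $A_2$ be the norms of the components of the data beam along and orthogonal to $\mathbf h_U$. The control beam $\mathbf w_D$ must satisfy $\|\mathbf w_D\|\ge\sqrt{\gamma_D}(\sqrt\rho A_1-A_2)$. By Cauchy–Schwarz,
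$$\rho P_{\rm com}\le(1+1/\gamma_D)(A_2^2+\|\mathbf w_D\|^2)\le(1+1/\gamma_D)(P_{\rm dn}-P_{\rm com}).$$
The rate statements follow from $R=\log(1+g_UP_{\rm com})$. ∎

It was observed in [1] that stability alone consumes power. Let the *price of stability* $E_\infty(R)$ be the infimum of the price over all finite $V$. In one case it can be found with the sharp constant.

**Theorem 3 (Price of Stability).** Let $\alpha_{\rm dn}=1$, and let the BS observe the state exactly. Then
$$\frac{|a|^2-1}{k_D+|a|^2k_U}\le E_\infty(R)\le\frac{|a|^2-1}{k_D}. \tag{9}$$
In particular, if $\rho<1$, then $E_\infty(R)\to(|a|^2-1)/(\bar\rho g_D)$ as $R\to\infty$.

*Proof:* See Appendix D. ∎

## IV. Outage Analysis

Let $M\ge2$, and let $\mathbf h_U$ and $\mathbf h_D$ be independent i.i.d. Rayleigh vectors. They are drawn once and revealed to all terminals, and the power constraints apply to each realization. Set $P_{\rm dn}=P$ and $\mathrm{SNR}^{\rm up}=Pg_D$. Let $P^\star_{\rm out}$ be the probability that $(R,V)$ is not achievable by any scheme.

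**Theorem 4 (Optimal Joint Outage).** Let $P\to\infty$.

(a) For fixed $R>0$ and $V$, $P^\star_{\rm out}=\Theta(P^{-M})$. The outage probability of zero-forcing is at least a constant times $P^{-(M-1)}$.

(b) Let $R=m_U\log P$ and $r=\alpha_{\rm dn}m_D\log P=\alpha_{\rm up}m_{\rm up}\log P$, with $m_U,m_D,m_{\rm up}\in(0,1)$. Then
$$\frac{-\log P^\star_{\rm out}}{\log P}\to\min\Big\{M\big(1-\max\{m_U,m_D,m_{\rm up}\}\big),\ d(m_U+m_D)\Big\},$$
where $d(m)=2M-(M+1)m$ for $m\le1$ and $d(m)=(M-1)(2-m)$ for $m\ge1$.

*Proof:* The variables $g_U,g_D,\bar\rho$ are independent. Near zero, their distribution functions are of order $t^M$, $t^M$ and $t^{M-1}$.

(a) Outage occurs if $g_U<\gamma_U/P$. Since $\Pi\le\gamma_D(1+\gamma_U)/g_D$, Theorem 1(b) shows that it occurs only if $\min(g_U,g_D)=O(1/P)$. Zero-forcing fails if $\bar\rho g_U<\gamma_U/P$, and $\bar\rho g_U$ is Gamma distributed with shape $M-1$.

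(b) Write $(g_U,g_D,\bar\rho)=(P^{-e_1},P^{-e_2},P^{-e_3})$. Only $e_1,e_2,e_3\ge0$ matter, and the probability exponent is $M(e_1+e_2)+(M-1)e_3$. The constants in Theorem 1 do not depend on the channels, so they do not affect exponents.

Put $m=m_U+m_D$. Up to boundaries, success means that $e_1\le1-m_U$, that $e_2\le1-\max(m_D,m_{\rm up})$, and that
$$\min(e_1,e_2)\le1-m\quad\text{or}\quad e_1+e_2+e_3\le2-m .$$
The term $\gamma_D/k_D$ also offers the alternative $m_D+e_2+e_3\le1$. Together with $e_1\le1-m_U$, this implies the last inequality, so it adds nothing.

Violating one of the first two conditions gives the first exponent. The cheapest violation of the third has $e_1=e_2=\max(1-m,0)$ and $e_3=2-m-2e_1$, which gives $d(m)$. ∎

Apart from the uplink term, this is the trade-off of a two-user multiple-access channel with $M$ receive antennas [17].

## V. Numerical Example

Take the plant of [1], with $|a|^2=2.88$, in the setting of Theorem 3. Let $\rho=0.5$ and $g_U=g_D=1$. The table evaluates (9) and (8). It concerns stability only, with no limit on the finite variance.

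| Data SNR $\gamma_U$ | Optimal price $E_\infty$ | Price under linear beamforming |
|---|---|---|
| 20 dB | 3.52 to 3.73 | at least 32.6 |
| 30 dB | 3.73 to 3.76 | at least 326 |
| 40 dB | 3.757 to 3.760 | at least 3263 |

## VI. Conclusion

For one data user and one scalar plant, (5) gives the price of control over all causal schemes to within a universal factor. Control is never free, but for non-parallel channels its price does not grow without bound with the data rate. Reducing the constant $C$ to a practical size, and treating vector plants or several loops, remain open.

## Appendix A: Proof of Theorem 2

All information quantities are conditioned on $\Omega$, which we suppress. After a unitary change of antenna coordinates and a phase rotation at the CU,
$$Y_{U,i}=\sqrt{g_U}X_i+Z_{U,i},\qquad Y_{D,i}=\sqrt{g_D}\,(\sqrt\rho X_i+\sqrt{\bar\rho}X_i')+Z_{D,i}.$$
Let $P_1$ be the average power of $X$. Then $E_2=P-P_1$ bounds the average power of $X'$. Put
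$$\Delta=\log\frac{1+g_UP_1}{1+\gamma_U}\ge0,\qquad \delta=e^\Delta-1,\qquad E_1=\delta/k_U,$$
so that $E=E_1+E_2$. Write $R_D=\log(1+\gamma_D)$. The single-user bound gives $\gamma_D\le g_DP$.

### 1) Giving both outputs to the CD

This step follows the idea of [4]. Let $F_i=(W,Y_U^{i-1},Y_D^{i-1})$. Then
$$KR_D\le I(S;Y_U^K,Y_D^K|W)\le\sum_iI(X_i;Y_{U,i}|F_i)+\sum_iI(\mathbf s_i;Y_{D,i}|F_i,Y_{U,i}).$$
The first sum is at most $h(Y_U^K|W)-K\log\pi e\le K\Delta$.

Let $\mu_i$ be the minimum mean-square error (MMSE) of $X_i$ given $(F_i,Y_{U,i})$. Clearly $g_U\mu_i\le1$. On a complex Gaussian channel, mutual information is the integral over SNR of the MMSE, which is nonincreasing [18]. Hence $g_U\mu_i\le I(X_i;Y_{U,i}|F_i)$. The average $\mu$ of the $\mu_i$ therefore satisfies $g_U\mu\le\min(1,\Delta)$.

We bound the second sum by the Gaussian maximum-entropy bound, followed by the inequalities of Jensen and Minkowski. This gives
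$$1+\gamma_D\le(1+\delta)\Big(1+g_D\big(\sqrt{\rho\mu}+\sqrt{\bar\rho E_2}\big)^2\Big). \tag{10}$$
Since $\mu\le\delta/g_U=E_1/(1+\gamma_U)$, Cauchy–Schwarz yields
$$1+\gamma_D\le(1+\delta)(1+k_DE). \tag{11}$$
As $\delta\le k_UE$, this proves the first part of (6).

Next apply $(u+v)^2\le2u^2+2v^2$ and $(1+\delta)\min(1,\Delta)\le2\delta$ to (10):
$$\gamma_D\le\delta+\frac{4g_D\rho\,\delta}{g_U}+2g_D\bar\rho E_2(1+\delta)\le k_UE+4k_DE+\tfrac12\bar\rho g_Dk_UE^2 .$$
Because $\frac16+\frac46+\frac1{72}<1$, the value $E$ is at least one sixth of the inner minimum in (5). It remains to show that $\gamma_D\le300g_DE$.

Put $\sigma^2=P_1+1/g_U=(1+\delta)/k_U$ and $\theta=g_D\sigma^2$. Two cases are immediate.

- If $\delta\ge1$, then $P_1\le2E_1$, so $\gamma_D\le g_DP\le2g_DE$.
- If $\delta<1$ and $\theta>1/40$, then $k_U<80g_D$. So (11) gives $\gamma_D\le\delta+2k_DE\le82g_DE$.

From now on, assume $\delta<1$ and $\theta\le1/40$.

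### 2) A contraction inequality for dependent noise

The next lemma says that a weak receiver sees a nearly Gaussian output whenever the strong one does, even if its noise depends slightly on the input. Transport inequalities were used in a corner-point converse for interference channels in [19].

**Lemma 3.** Let $(X,X',Z)$ have any joint law with finite second moments, and let $\nu\sim\phi_{1/g_U}$ be independent of them. Put
$$G=X+\nu,\qquad Y=\sqrt{g_D}(\sqrt\rho X+\sqrt{\bar\rho}X')+Z,\qquad \kappa=D(Z|X,X'\,\|\,\phi_1),$$
and let $\psi=\phi_{1+g_D\rho P_1}$. If $\theta\le1/40$, then
$$D(Y\|\psi)\le\tfrac{40}3\big(\theta\,D(G\|\phi_{\sigma^2})+g_D\mathbb E|X'|^2\big)+\tfrac{13}3\kappa . \tag{12}$$

*Proof:* Let $Z'\sim\phi_1$ be independent of everything else. Split $Y=Y^a+Y^b$, where $Y^b=(Z-Z')/2$. Put $\psi_a=\phi_{1/2+g_D\rho P_1}$. Data processing and the chain rule give
$$D(Y\|\psi)\le D(Y^a\|\psi_a)+D(Y^b|Y^a\,\|\,\phi_{1/2}).$$
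Now $Y^a$ is a function of $(X,X',Z+Z')$. Given $(X,X')$, the pair $\big(\frac{Z+Z'}2,\frac{Z-Z'}2\big)$ has average divergence $\kappa$ from $\phi_{1/2}\otimes\phi_{1/2}$. By convexity and the chain rule, the second term is at most $\kappa$.

For the first term, let $Z''\sim\phi_v$ be independent, with $v=\frac14-g_D\rho/g_U\ge\frac14-\theta\ge\frac9{40}$. Then $Y^a$ has the law of $T+Z''$, where
$$T=\sqrt{g_D\rho}\,G+\sqrt{g_D\bar\rho}\,X'+Z/2 .$$
Likewise, $\psi_a$ is the law of $T^*+Z''$, where $T^*=\sqrt{g_D\rho}\,G^*+Z^*/2$ and $(G^*,Z^*)\sim\phi_{\sigma^2}\otimes\phi_1$.

Talagrand's inequality [20] states that any complex variable $A$ has a coupling with $A^*\sim\phi_s$ such that $\mathbb E|A-A^*|^2\le sD(A\|\phi_s)$. Use it to couple $G$ with $G^*$. Given $G$, and independently of $G^*$, use it again to couple $Z$ with $Z^*\sim\phi_1$. Then $Z^*$ is independent of $G^*$. By convexity, $\mathbb E|Z-Z^*|^2\le D(Z|G\,\|\,\phi_1)\le\kappa$. Joint convexity of divergence now gives
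$$D(Y^a\|\psi_a)\le\frac{\mathbb E|T-T^*|^2}{v}\le\frac{40}3\Big(\theta D(G\|\phi_{\sigma^2})+g_D\mathbb E|X'|^2+\frac\kappa4\Big).$$
Adding the two terms proves (12). ∎

### 3) Summing over time

Let $G_i=Y_{U,i}/\sqrt{g_U}=X_i+\nu_i$. As in the Gelfand–Pinsker converse [16], we condition on one past and one future:
$$A_i=(S,Y_D^{i-1}),\qquad B_i=(A_i,G_{i+1}^K).$$
The CU sends no feedback, so $\nu_i$ is independent of $(B_i,\mathbf s_i,Z_{D,i})$. Lemma 3 therefore applies conditionally on $B_i$, and also conditionally on $A_i$.

Let $\kappa_i=I(Z_{D,i};B_i,\mathbf s_i)$, which bounds the average value of $\kappa$ given $B_i$. The pair $(A_i,\mathbf s_i)$ is a function of $(W,S,Z_D^{i-1})$, and this triple is independent of $Z_{D,i}$. Hence
$$\sum_i\kappa_i\le\sum_iI(Z_{D,i};G^K|W,S,Z_D^{i-1})=h(G^K|W,S)-K\log(\pi e/g_U).$$
Put $D_0=K\log(\pi e\sigma^2)-h(G^K|S)\ge0$. Since $I(W;G^K|S)\ge I(W;G^K)$,
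$$D_0+\sum_i\kappa_i\le K\Delta . \tag{13}$$

Let $\Sigma=\sum_iD(G_i|B_i\,\|\,\phi_{\sigma^2})=K\log(\pi e\sigma^2)-\sum_ih(G_i|B_i)$. This is finite because $h(G_i|B_i)\ge h(\nu_i)$. The Csiszár sum identity [16] gives
$$\Sigma=D_0+\sum_iI(G_i;Y_D^{i-1}|S,G_{i+1}^K)=D_0+\sum_iI(Y_{D,i};G_{i+1}^K|A_i)\le D_0+\sum_iD(Y_{D,i}|B_i\,\|\,\psi).$$
By (12), (13) and $\theta\le1/40$, the right side is at most $\frac13\Sigma+\frac{13}3K\Delta+\frac{40}3Kg_DE_2$. Therefore
$$\Sigma\le K(6.5\,\Delta+20\,g_DE_2).$$

Now apply Lemma 3 given $A_i$. Here $\kappa=0$, and by convexity the divergences of the $G_i$ sum to at most $\Sigma$. Thus
$$R_D\le\frac1K\sum_iD(Y_{D,i}|A_i\,\|\,\psi)\le\tfrac{40}3\big(6.5\,\theta\Delta+1.5\,g_DE_2\big)\le174\,g_DE,$$
where we used $\theta\Delta=g_D(1+\delta)\Delta/k_U\le2g_DE_1$.

If $\gamma_D\le1$, then $\gamma_D\le R_D/\log2\le252g_DE$. If $\gamma_D>1$, then $\gamma_D\le g_DP\le\frac1{40}+g_DE$, so $\gamma_D\le2g_DE$. ∎

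## Appendix B: Proof of Lemma 2

We send a real $x$ over $m$ real coordinates of noise variance $\frac12$. We show that the mean-square error is at most $4^{-mL}(1+x^2)$ and the mean energy is $O(m4^L(1+x^2))$. Applying two independent such codes to the real and imaginary parts of $x\sqrt{2/V}$ gives the lemma. The number $x$ is represented by a mantissa and an exponent.

### 1) Mantissa

We combine the widening gaps of [11] with multilevel coding [21]. Let $L'=L+5$. For $0\le\ell<L'$, put $\beta_\ell=(2/3)^\ell/128$.

The Gilbert–Varshamov bound gives codes $\mathcal B_\ell\subset\{0,1\}^m$ with Hamming distance at least $\beta_\ell m$ and size at least $2^{m(1-H(\beta_\ell))}$. Here $H$ is the binary entropy in bits. Since $H(\beta)\le2\sqrt\beta$, we have $\sum_\ell H(\beta_\ell)<1$. Hence $Q=\prod_\ell|\mathcal B_\ell|$ satisfies $2^{m(L+4)}\le Q\le2^{mL'}$.

Let $d_\ell=2^{\ell+1}-(3/2)^\ell$, so that $d_\ell-\sum_{k<\ell}d_k=(3/2)^\ell$. Let $\mathbf c_1,\dots,\mathbf c_Q$ be the points $100\sum_\ell d_\ell\mathbf b_\ell$ with $\mathbf b_\ell\in\mathcal B_\ell$. Order them lexicographically, with the highest $\ell$ most significant. They lie in $[0,A]^m$, where $A=100\cdot2^{L'+1}$.

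Suppose that $\ell$ is the highest level at which $\mathbf c_i$ and $\mathbf c_{i'}$ differ. Then $|i-i'|\le2^{m(\ell+1)}$, and
$$\|\mathbf c_i-\mathbf c_{i'}\|^2\ge10^4\beta_\ell m(9/4)^\ell\ge58\,m(\ell+1).$$
Since $58/16>1+\log4$, all pairs $i,i'$ satisfy
$$|i-i'|^2\le\exp\big(\|\mathbf c_i-\mathbf c_{i'}\|^2/16-m\big). \tag{14}$$

### 2) Exponent

Independently on each coordinate axis, tile $\mathbb R$ by cells of length $A$ with a uniform random offset. Give each cell an independent fair bit. A *site of order* $j\ge1$ is the midpoint of a maximal run of exactly $j$ zeros. The law of the sites is translation invariant. Distinct sites of orders $j$ and $j'$ are at least $A(1+(j+j')/2)$ apart.

The codewords are the points $\mathbf p+\mathbf c_i$ for which all coordinates of $\mathbf p$ are sites of one common order $j$. Divide $[-4^j,4^j]$ into $Q$ intervals of length $\lambda_j=2\cdot4^j/Q$. The *label* of the codeword is the midpoint of the $i$-th interval.

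Let $\mathbf y$ be a codeword of order $j$ with label $v$, and let $\mathbf y'$ be any codeword, with label $v'$. We claim that
$$|v-v'|^2\le\lambda_j^2\exp\big(\|\mathbf y-\mathbf y'\|^2/16-m\big). \tag{15}$$

Suppose first that the orders agree. In a coordinate where the sites differ, the codewords differ by at least $A$, hence by at least as much as the mantissas do. So (14) gives (15).

Suppose next that $\mathbf y'$ has order $j'\ne j$. Then $|v-v'|^2/\lambda_j^2\le Q^216^{j'}\le4^{mL'}16^{j'}$. Every coordinate differs by at least $A(j+j')/2$, so
$$\|\mathbf y-\mathbf y'\|^2/16\ge625\cdot4^{L'}m(j+j')^2\ge m+mL'\log4+j'\log16 .$$
This proves (15).

### 3) Encoding and decoding

The encoder takes the least $j\ge1$ with $|x|\le4^j$, so that $16^j\le16(1+x^2)$. It takes the index $i$ of an interval containing $x$. It lets $p_k$ be the first site of order $j$ to the right of $t_k$, and sends $\boldsymbol\xi=\mathbf p+\mathbf c_i-\mathbf t$.

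The decoder outputs the label of the nearest codeword $\mathbf y'$, breaking ties lexicographically. Both rules commute with translations, which proves the last claim of the lemma.

### 4) Distortion

With $\mathbf y=\mathbf t+\boldsymbol\xi$, nearest-neighbor decoding gives
$$\|\mathbf y-\mathbf y'\|^2\le4\|\mathbf e+\mathbf z\|^2\le8(m+\|\mathbf z\|^2).$$
Since $\mathbb Ee^{\|\mathbf z\|^2/2}=2^{m/2}\le e^{m/2}$, (15) yields $\mathbb E|v-v'|^2\le\lambda_j^2$. Also $|x-v|\le\lambda_j/2$. Therefore
$$\mathbb E|\hat x-x|^2\le\tfrac94\lambda_j^2\le144(1+x^2)/Q^2\le4^{-mL}(1+x^2).$$

### 5) Energy

Split the cells to the right of $t_k$ into consecutive groups of $j+2$. Each group reads $10\cdots01$ with probability $2^{-j-2}$, independently of the others. The index $J$ of the first such group has $\mathbb EJ^2\le2\cdot4^{j+2}$, and $0\le\xi_k\le2A(j+2)J$. Hence
$$\mathbb E\xi_k^2\le128A^2(j+2)^24^j\le288A^216^j .$$
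This is at most an absolute constant times $4^L(1+x^2)$. ∎

## Appendix C: Proof of Theorem 1(b)

### 1) The control loop

Put $p=\min(1,2r)$ and $\epsilon=e^{-r}/32$. Using $\Omega$, declare each interval active with probability $p$, independently. In an inactive interval, $u_n=0$.

Consider either link, with $\alpha$ slots per interval and $\gamma=e^{r/\alpha}-1$. In an active interval it uses $m=\min(\alpha,\lceil r\rceil)$ *active slots*. These carry a fresh code from Lemma 2, with the least $L$ such that $4^{-mL}\le\epsilon$. Let $f=pm/\alpha$ be the fraction of active slots, and put $\Gamma=6C_04^L$.

We have $1+\gamma\le4^L\le128e^{r/m}\le128e\max(1,\gamma)$. Also $p\lceil r\rceil\le2r$, so $f\le\min(1,2\gamma)$. Thus, for an absolute constant $C_1$,
$$\Gamma\ge\max(1,\gamma),\qquad f\Gamma\le C_1\gamma . \tag{16}$$

The sensor encodes $x_n$ with $\mathbf t=\mathbf 0$, and the BS decodes $\tilde x_n$. The BS encodes $\tilde x_n$, and the actuator decodes $\hat x_n$ and applies $u_n=-(a/b)\hat x_n$. Conditionally on $x_n$ and on activity, (7) gives
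$$V+\mathbb E|\tilde x_n|^2\le3(V+|x_n|^2),\qquad \mathbb E|\hat x_n-x_n|^2\le8\epsilon(V+|x_n|^2). \tag{17}$$

Next, $1-p+16p\epsilon\le e^{-r}$. This is clear if $p=1$, and otherwise the left side is at most $1-r$. Put $\chi=|a|^2(1-p+8p\epsilon)$. Since $|a|^2e^{-r}V+\sigma_w^2=V$, we obtain $\chi<1$ and
$$\mathbb E\big[|x_{n+1}|^2\,\big|\,x_n\big]\le\chi|x_n|^2+(1-\chi)V . \tag{18}$$
Hence $\limsup_n\mathbb E|x_n|^2\le V$.

By (7) and (17), the mean energy of $\xi$ per active slot is at most $\Gamma+o(1)$ on each link. By (16), an uplink SNR of $C_1\gamma_{\rm up}$ suffices. From now on, $f$ and $\Gamma$ refer to the downlink.

### 2) The downlink signal

Let $\hat{\mathbf h}=\mathbf h_U/\sqrt{g_U}$. Inactive slots carry an ordinary Gaussian code along $\hat{\mathbf h}$, at power $P_{\rm com}$. The CU knows which slots are active, and their fraction converges to $f$. It therefore suffices to achieve rate $R$ in the active slots as well.

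In those slots we split the data into two layers, in the manner of [22], and place the control signal between them:
$$\mathbf s=\hat{\mathbf h}\,c+\mathbf v_1\xi+\mathbf v_2\eta .$$

- The symbol $c$ comes from an i.i.d. $\mathcal{CN}(0,P_c)$ data codebook.
- The symbol $\xi$ is the output of Lemma 2 for the interference $t=\mathbf h_D^H\hat{\mathbf h}c$. Its beam satisfies $\mathbf h_D^H\mathbf v_1=1$.
- The symbol $\eta$ is an optional modulo layer [3], with $\mathbf h_U^H\mathbf v_2=1$.

To form $\eta$, the BS takes a second data symbol, subtracts $\mathbf h_U^H(\hat{\mathbf h}c+\mathbf v_1\xi)$, adds a fresh uniform dither, and reduces modulo a centered square of area $\Lambda$. The $\eta$'s are then i.i.d. uniform, with power $\Lambda/6$. They are independent of the messages, the noises and all shared randomness other than the dithers.

After removing the dither, the CU sees the second data symbol plus $Z_U$, modulo the square. This layer therefore supports rate $\log(\Lambda/\pi e)$ whenever that number is positive. We shall ensure $|\mathbf h_D^H\mathbf v_2\eta|\le1$, so that the layer acts at the CD as the disturbance $\mathbf e$ of Lemma 2.

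### 3) Decoding the Gaussian layer

We use the following fact, due in essence to Lapidoth [23]. Let the output be $\mathbf y=\mathbf c+\boldsymbol\zeta$, where $\mathbf c$ belongs to an i.i.d. $\phi_{P'}$ codebook and $\mathbf y$ is independent of the other codewords. Suppose that, in probability, the empirical power of $\boldsymbol\zeta$ tends to a constant $N_1\le N_0$ and its empirical correlation with $\mathbf c$ tends to zero. Then all rates below $\log(1+P'/N_0)$ are achievable.

To see this, threshold the density ratio $\prod_i\phi_{N_0}(y_i-c_i)/\phi_{P'+N_0}(y_i)$. It has mean one for a wrong codeword. For the right codeword, its normalized logarithm tends to
$$\log\Big(1+\frac{P'}{N_0}\Big)+\frac{P'+N_1}{P'+N_0}-\frac{N_1}{N_0}\ge\log\Big(1+\frac{P'}{N_0}\Big).$$

In our scheme, $\zeta=Z_U+\mathbf h_U^H\mathbf v_1\xi+\eta$. By the last claim of Lemma 2, the translated control codebooks are i.i.d. across intervals and independent of the Gaussian layer. Hence the whole sequence $\boldsymbol\zeta$ is independent of that layer.

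For the same reason, the pair formed by $x_{n+1}$ and the energy of $\zeta$ in interval $n$ is a time-homogeneous Markov chain, whose transition depends only on $x_n$. By (18) and the Gaussian term $w_n$, the chain is irreducible and the sets on which the state is bounded are small. The drift condition (18) then makes it positive Harris recurrent, with stationary $\mathbb E|x|^2\le V$. So integrable functions of it obey the law of large numbers [24, Theorems 11.3.4, 14.3.7 and 17.1.7].

The fact therefore applies with $P'=g_UP_c$ and
$$N_0=1+|\mathbf h_U^H\mathbf v_1|^2\Gamma+\Lambda/6,$$
where $\Lambda=0$ if the modulo layer is absent. The three layers are uncorrelated, so their powers add.

### 4) Choice of beams

Let $E=\Pi(\Gamma)$ denote (5) with $\gamma_D$ replaced by $\Gamma$. We show that rate $R$ needs power at most $P_{\rm com}+28E$ per active slot.

*Case I: $\Gamma/k_D\le E$.* Omit the modulo layer. Let $\boldsymbol\Phi=\mathbf I+\gamma_U\hat{\mathbf h}\hat{\mathbf h}^H$, so that $\mathbf h_D^H\boldsymbol\Phi^{-1}\mathbf h_D=k_D$. Take $\mathbf v_1=\boldsymbol\Phi^{-1}\mathbf h_D/k_D$ and $P_c=P_{\rm com}N_0$. The rate is $R$, and the power is at most
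$$P_{\rm com}+\Gamma\,\mathbf v_1^H\boldsymbol\Phi\mathbf v_1=P_{\rm com}+\Gamma/k_D . \tag{19}$$

*Case II: $\Gamma/k_D>E$.* Put $\omega=\max(1,\bar\rho g_DE)$. Since $\bar\rho g_D\le k_D$ and $\Gamma\ge1$, we have $\omega\le\Gamma$. One of the other two terms of the inner minimum in (5) is at most $E$, so $\Gamma\le k_UE\omega$. Hence
$$1+\gamma_U\le g_UE\omega/\Gamma\le g_UE . \tag{20}$$
Take $P_c=26E$, $\mathbf v_1=\mathbf h_D/g_D$ and $\Lambda=\omega g_U/g_D$. Choose $\mathbf v_2$ as follows.

- If $\omega=1$, take $\mathbf v_2=\mathbf h_U/g_U$. Then $|\mathbf h_D^H\mathbf v_2\eta|^2\le\frac12$, and the layer has power $1/(6g_D)\le E/6$.
- If $\omega>1$, take the zero-forcing beam, with $\mathbf h_D^H\mathbf v_2=0$ and $\|\mathbf v_2\|^2=1/(\bar\rho g_U)$. The layer has power $E/6$.

The control layer has power at most $\Gamma/g_D\le E$, so the total is at most $28E$. Also $N_0\le1+2\Gamma g_U/g_D$.

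If $\Gamma g_U<g_D$, then $N_0\le3$, and by (20) the Gaussian layer alone achieves $R$. Otherwise $N_0\le3\Gamma g_U/g_D$. The two layers together then achieve at least
$$\log\frac{26Eg_D}{3\Gamma}+\log\frac{\omega g_U}{\pi e\,g_D}\ge\log\frac{g_UE\omega}{\Gamma}\ge R,$$
by $3\pi e<26$ and (20).

### 5) Average power

The ratio $\Pi(\gamma)/\gamma$ is nonincreasing in $\gamma$. By (16), the average power exceeds $P_{\rm com}$ by at most
$$28f\,\Pi(\Gamma)\le28\,\frac{f\Gamma}{\gamma_D}\,\Pi(\gamma_D)\le28C_1\Pi .$$
The theorem follows with $C=28C_1$. ∎

## Appendix D: Proof of Theorem 3

Theorem 2 and the downlink part of Lemma 1 remain valid when the BS sees the state. For every finite $V$ we have $1+\gamma_D>|a|^2$. With $E=P_{\rm dn}-P_{\rm com}$, the first part of (6) therefore gives $|a|^2\le(1+k_UE)(1+k_DE)$.

If $k_DE>|a|^2-1$, the lower bound in (9) is immediate. Otherwise $|a|^2-1\le k_DE+|a|^2k_UE$, which is that bound.

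For the upper bound we let the plant absorb the interference, adapting an idea of Liu and Elia [25]. Use the beams of Case I, so that $Y_{D,n}=t_n+\xi_n+Z_{D,n}$. The BS knows the whole sequence $(t_n)$ in advance. For $\epsilon>0$, put $k=(a-1/a^*)/\epsilon$ and
$$u_n=-\frac kbY_{D,n},\qquad \bar x_n=k\sum_{l=n}^{N-1}a^{n-l-1}t_l,\qquad \xi_n=\epsilon(x_n-\bar x_n).$$
Then $\bar x_{n+1}=a\bar x_n-kt_n$, and $\bar x_n$ has bounded variance. Moreover,
$$x_{n+1}-\bar x_{n+1}=(x_n-\bar x_n)/a^*-kZ_{D,n}+w_n .$$
So the state has bounded variance. Up to a geometrically decaying transient, $\xi_n$ is an ergodic Gaussian process independent of the data. Its power is
$$\Gamma=\frac{|a-1/a^*|^2+\epsilon^2\sigma_w^2}{1-|a|^{-2}}=|a|^2-1+O(\epsilon^2).$$
The decoding fact of Appendix C and (19) give rate $R$ at price $\Gamma/k_D$. Letting $\epsilon\to0$ proves (9). Finally, $k_U\to0$ and $k_D\to\bar\rho g_D$ as $R\to\infty$. ∎

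## References

[1] X. Gan, C. Ouyang, and Y. Liu, "Modeling and analysis for joint design of communication and control," arXiv:2604.07735, 2026.

[2] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[3] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, 2005.

[4] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[5] S. R. Bhaskaran, "Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 2008.

[6] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806, 2015.

[7] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

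[8] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[9] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[10] A. Khina, E. Riedel Gårding, G. M. Pettersson, V. Kostina, and B. Hassibi, "Control over Gaussian channels with and without source–channel separation," *IEEE Trans. Autom. Control*, 2019.

[11] M. Taherzadeh and A. K. Khandani, "Robust joint source-channel coding for delay-limited applications," arXiv:0805.4023, 2008.

[12] M. Varasteh, D. Gündüz, and E. Tuncel, "Zero-delay joint source-channel coding in the presence of interference known at the encoder," arXiv:1604.04220, 2016.

[13] H. Jiang, C. Ouyang, Y. Liu, A. Nallanathan, and R. Schober, "Joint communication and control beamforming: A closed-loop control perspective," arXiv:2608.26352, 2026.

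[14] X. Gan, Y. Liu, and H. Shin, "Joint design of communication and control in center-fed pinching-antenna systems," arXiv:2611.11412, 2026.

[15] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[17] D. N. C. Tse, P. Viswanath, and L. Zheng, "Diversity–multiplexing tradeoff in multiple-access channels," *IEEE Trans. Inf. Theory*, 2004.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

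[21] H. Imai and S. Hirakawa, "A new multilevel coding method using error-correcting codes," *IEEE Trans. Inf. Theory*, 1977.

[22] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, 1996.

[23] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, 1996.

[24] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[25] J. Liu and N. Elia, "Writing on dirty paper with feedback," *Commun. Inf. Syst.*, 2005.
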